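# Integral Action Accelerates Value Iteration on Every Finite MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Iteration (VI) contracts its error by the discount factor $\gamma$ per step. Farahmand and Ghavamzadeh [2021] coupled VI with a PID controller and proved the rate $1-\Theta(\sqrt{1-\gamma})$ under two restrictions: the task is policy evaluation, and the Markov chain is reversible. We remove both. For policy evaluation, constant scalar PI gains give a square-root rate on every finite chain, and reproduce the known rate exactly in the reversible case. For the Bellman optimality operator, they give global convergence at a square-root rate, up to a logarithm, on every finite MDP once $\gamma$ is close to one. The constants depend on the transition kernel but not on the rewards. We also show that this dependence is unavoidable, that PID gains cannot in general improve on the square root, and that PD gains attain it only when the spectrum is real.

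## 1 Introduction

VI needs on the order of $H=1/(1-\gamma)$ iterations to gain one digit of accuracy, which makes long-horizon planning expensive. Farahmand and Ghavamzadeh [2021] proposed to speed it up with a Proportional-Integral-Derivative (PID) controller. Their acceleration guarantee (their Proposition 6) says that, for evaluating a policy with a reversible chain, suitable PD gains give the rate

$$\gamma_{\rm PD}=\frac{\sqrt{1+\gamma}-\sqrt{1-\gamma}}{\sqrt{1+\gamma}+\sqrt{1-\gamma}},$$

so that $H$ is replaced by $\sqrt H$. They note that reversibility is restrictive and that these gains can diverge without it. They conjecture that no single controller accelerates all MDPs. Akian et al. [2022] later allowed certain complex spectra, and left open the convergence of accelerated VI for broad classes of control problems.

This paper shows that PID VI itself accelerates every finite MDP when the horizon is long. The mechanism is a weak integrator with a long memory. After recalling the algorithm in Section 2, we define a family of PI controllers in Section 3. Section 4 gives their rates for policy evaluation (Proposition 1) and for control (Proposition 2, our main result). Section 5 gives lower bounds and settles the conjecture for scalar gains. Earlier work is discussed in Section 6, and the proofs are in the appendices.

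## 2 PID VI and Its Error Dynamics

Consider an MDP with a set $\mathcal X$ of $d$ states, finitely many actions, and discount factor $\gamma\in(0,1)$. Write $\varepsilon=1-\gamma$. A policy $\pi$ has transition matrix $\mathcal P^\pi$ and Bellman operator $T^\pi V=r^\pi+\gamma\mathcal P^\pi V$. The optimality operator is $T^*V=\max_\pi T^\pi V$, where the maximum is entrywise and over deterministic policies. Its fixed point is $V^*$. Norms are supremum norms, vector inequalities are entrywise, and scalars also denote constant vectors.

Let $\mathrm{BR}(V)=TV-V$, with $T=T^\pi$ for policy evaluation (PE) and $T=T^*$ for control. PID VI with real scalar gains is

$$
\begin{aligned}
z_{k+1}&=\beta z_k+\alpha\,\mathrm{BR}(V_k),\\
V_{k+1}&=V_k+\kappa_p\mathrm{BR}(V_k)+\kappa_I z_{k+1}+\kappa_d(V_k-V_{k-1}).
\end{aligned}\tag{1}
$$

For PE the error follows a linear system with a matrix $A_{\rm PID}$, and the rate is its spectral radius $\mathrm{rad}(A_{\rm PID})$. Put $g=\kappa_p+\alpha\kappa_I$. The eigenvalues of $A_{\rm PID}$ are the roots of

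$$\chi_\lambda(\mu)=(\mu-1)(\mu-\beta)(\mu-\kappa_d)+(1-\gamma\lambda)\,\mu\,(g\mu-\beta\kappa_p),\tag{2}$$

as $\lambda$ ranges over the eigenvalues of $\mathcal P^\pi$. This is Proposition 4 of Farahmand and Ghavamzadeh [2021]. It is stated there for diagonalizable $\mathcal P^\pi$, and triangularizing instead gives it in general.

For control, the dynamics switches with the greedy policy, and eigenvalues do not determine its stability.

## 3 A Family of PI Controllers

Fix $h>0$ and $q\in[0,1)$. Let $\rho$ be the unique root in $(0,1)$ of the quadratic equation

$$\gamma(1-\rho)^2=\varepsilon h\rho(1-q\rho).\tag{3}$$

The controller $\mathrm{PI}(h,q)$ has $\kappa_d=0$, $\alpha=1$, and

$$\beta=\rho^2\Big(1+\frac{\varepsilon hq}{\gamma}\Big),\qquad \kappa_p=\frac{hq}{\gamma+\varepsilon hq},\qquad \kappa_I=\frac{h\rho}{\gamma}-\kappa_p .$$

Thus $g=h\rho/\gamma$ and $\beta\kappa_p=gq\rho$. Eliminating $z$ from (1) gives

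$$V_{k+2}-V_{k+1}=\beta(V_{k+1}-V_k)+g\big[\mathrm{BR}(V_{k+1})-q\rho\,\mathrm{BR}(V_k)\big].\tag{4}$$

The gains place a double root at $\rho$ for the eigenvalue $\lambda=1$:

$$(\mu-1)(\mu-\beta)+\varepsilon g(\mu-q\rho)=(\mu-\rho)^2.\tag{5}$$

Indeed, both sides are monic quadratics that agree at $0$ and at $1$. Treating $\rho<1/2$ and $\rho\ge1/2$ separately in (3) yields

$$1-\rho\ge\min\Big\{\tfrac12,\ \sqrt{\varepsilon h(1-q)/2}\Big\}.\tag{6}$$

For $(h,q)=(2,0)$ we get $\rho=\gamma_{\rm PD}$, and (4) is exactly the PD iteration designed for reversible chains. General MDPs call for $q$ close to one.

## 4 Acceleration for General MDPs

**Policy Evaluation.** Define

$$\nu=\max_{\lambda\notin\mathbb R}\frac{(\operatorname{Im}\lambda)^2}{|1-\lambda|^2\,(1-\operatorname{Re}\lambda)},$$

where $\lambda$ ranges over the non-real eigenvalues of $\mathcal P^\pi$, and set $\nu=0$ if there are none. This number is finite for every chain.

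**Proposition 1 (Policy evaluation).** *Let $\mathcal P^\pi$ be any stochastic matrix. Let $q\in[0,1)$ solve $2q^3=\nu(1-q)(1+q)^3$, and let $h=2/(1+q)^2$. Then $\mathrm{PI}(h,q)$ satisfies*

$$\mathrm{rad}(A_{\rm PID})=\rho\le1-\frac16\sqrt{\frac{1-\gamma}{1+\nu}}.$$

*If $\nu=0$, and in particular if the chain is reversible, then $\rho=\gamma_{\rm PD}$.*

**Control.** Here $\nu$ is replaced by an escape time. For a deterministic policy $\pi$, let $K^\pi=(\mathbf I+\mathcal P^\pi)/2$. A set of states is *closed* under $\pi$ if it is nonempty and $\mathcal P^\pi$ cannot leave it. Let $D_S$ be the diagonal indicator matrix of $S\subseteq\mathcal X$. Call $D_SK^\pi$ *leaky* if $S$ contains no set closed under $\pi$. The zero matrix is leaky. Define

$$\tau=\sup\Big\|\sum_{n\ge0}G_1\cdots G_n\mathbf 1\Big\|,$$

where the supremum is over all sequences of leaky matrices.

The escape time depends only on the transition kernel. If every positive transition probability is at least $p$, Lemma 6 gives

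$$1\le\tau\le d\,(2/p)^{d-1}.\tag{7}$$

In the next three statements, $T=T^*$, the initial pair $(V_0,z_0)$ is arbitrary, and $R=\|V_0-V^*\|+\|z_0\|$.

**Proposition 2 (Control).** *Consider any finite MDP, and suppose that*

$$\varepsilon\le\delta\le\frac1{200\,d\,\tau\log(8/\varepsilon)}.$$

*Then, for all $k\ge0$, the iterates of $\mathrm{PI}(\frac12,1-\delta)$ satisfy*

$$\|V_k-V^*\|\le\frac{16R}{\sqrt{\delta(1-\gamma)}}\Big(1-\frac14\sqrt{\delta(1-\gamma)}\Big)^k.$$

The range of $\delta$ is nonempty for all $\gamma$ close enough to one. With the largest $\delta$, the error falls to $R/A$ within

$$O\big(\sqrt{d\,\tau\,H\log H}\ \log(AH)\big)$$

iterations, for any $A\geq1$. The MDP may be non-reversible, periodic or multichain, and its optimal policy need not be unique. By (7), valid gains can be chosen from $(\gamma,d,p)$ alone.

Since a smaller $\delta$ is allowed, the gains can even be made independent of the MDP.

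**Corollary 3 (Gains that depend only on $\gamma$).** *Let $\delta=\log^{-2}(8/\varepsilon)$. On every finite MDP with $\log(8/\varepsilon)\ge200\,d\,\tau$, the controller $\mathrm{PI}(\frac12,1-\delta)$ converges globally with rate at most*

$$1-\frac{\sqrt{1-\gamma}}{4\log(8/(1-\gamma))}.$$

This is immediate from Proposition 2. Its threshold on the horizon is very large, so it should be read as an asymptotic statement.

Under uniform mixing, both $d$ and the logarithm disappear. Write $\operatorname{sp}(u)=\max u-\min u$.

**Proposition 4 (Mixing MDPs).** *Let $\gamma\ge1/2$. Suppose that every product of $t$ matrices of the form $K^\pi$ at least halves $\operatorname{sp}$. Then $\mathrm{PI}(\frac12,1-\frac1{8t})$ satisfies*

$$\|V_k-V^*\|\le(1+2k)\Big(1-\frac16\sqrt{(1-\gamma)/t}\Big)^kR.$$

*Remark.* These bounds also cover the action-value form of PID VI. If $Q_0=r+\gamma\mathcal PV_0$ and both integrators start at zero, induction gives $Q_k=r+\gamma\mathcal PV_k$. For an arbitrary $Q_0$, apply the results to the MDP whose states are state-action pairs and whose actions are deterministic policies.

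## 5 Limits on Selecting Controller Gains

The following bounds concern PE. They therefore also apply to control with a single action. Let $\iota=\max|\operatorname{Im}\lambda|$ over the eigenvalues of $\mathcal P^\pi$, and let $\rho_{\rm opt}(\gamma)$ be the infimum of $\mathrm{rad}(A_{\rm PID})$ over all five real parameters in (1).

**Proposition 5 (Lower bounds).**

*(a) If $\iota>0$, every PD controller has rate at least $1-2(1-\gamma)/(\gamma\iota)$.*

*(b) If $\iota>0$, then*

$$\limsup_{\gamma\to1}\frac{1-\rho_{\rm opt}(\gamma)}{\sqrt{1-\gamma}}\le\frac{1200}{\iota^3\sqrt\nu}.$$

*(c) There are absolute constants $C$ and $n_0$ with the following property. For $p\in(0,1/2]$ and $n\ge n_0$, some chain with $d=3n+3$ states and positive transition probabilities at least $p$ has the limit superior in (b) at most $Cp^{(d-3)/6}$.*

*(d) For any fixed $\gamma$ and gains, the supremum of $\mathrm{rad}(A_{\rm PID})$ over deterministic cycles is at least $\gamma$.*

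By (a) and Proposition 1, PD VI attains a square-root rate exactly when the spectrum is real. On every other chain, (b) shows that the best PID rate is $1-\Theta(\sqrt{1-\gamma})$. It also shows that the dependence on large $\nu$ in Proposition 1 is optimal when $\iota$ is bounded below. By (c), a constant of the form $p^{\Theta(d)}$, as obtained from Proposition 2 and (7), cannot be avoided in general.

For scalar gains, the truth of the conjecture thus depends on the order of the quantifiers. At a fixed $\gamma$, no controller is uniformly faster than VI, by (d). Yet gains that depend only on $\gamma$ accelerate each finite MDP as $\gamma\to1$, by Corollary 3.

## 6 Related Work

Farahmand and Ghavamzadeh [2021] and Goyal and Grand-Clément [2023] obtain $\gamma_{\rm PD}$ for reversible PE. Akian et al. [2022] characterize the spectra on which damped Nesterov iterations and their higher-order versions accelerate. Their regions do not cover all stochastic matrices, and they treat control through policy iteration. Bedaywi et al. [2024] analyze sample-based PID methods for PE.

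The closest result for control is by Lee [2026]. Under a joint spectral radius condition on the non-constant directions, he shows that a small momentum strictly improves the rate of Q-value iteration. That result does not give square-root scaling. To our knowledge, Proposition 2 is the first global guarantee with this scaling for a constant-gain iteration on arbitrary finite MDPs.

Other approaches change the algorithm. They include anchoring [Lee and Ryu, 2023, Zurek and Chen, 2025], rank-one correction and deflation [Bertsekas, 1995, Lee et al., 2025], and planning in a surrogate model [De La Vega and Farahmand, 2026]. Some of these, like policy iteration, can depend on $H$ more mildly than PID VI does, and we do not claim a better running time than theirs. The first-order lower bounds of Goyal and Grand-Clément and of Lee and Ryu use more states than iterations, so they are consistent with our results.

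Several of our tools are classical. Small integral gains go back to Davison [1976]. Hu and Lessard [2017] interpret momentum methods as lag compensators, and exponential rescaling is standard in their analysis [Lessard et al., 2016]. The matrices $K^\pi$ come from the aperiodicity transformation of Schweitzer [1971], and Lemma 6 adapts the usual argument for products of matrices with positive diagonals [van der Wal, 1981]. Parts (a) and (d) of Proposition 5 are versions of the ellipse and disc obstructions for linear iterations [Manteuffel, 1977, Niethammer and Varga, 1983]. The main new ingredient is the invariant (14).

## 7 Conclusion

Neither reversibility nor linearity of the Bellman operator is needed for PID VI to accelerate. A PI controller with constant scalar gains reduces the dependence on the horizon from $H$ to $\sqrt H$, up to logarithms, on every finite MDP. We do not know whether the logarithm in the control rate is necessary. Nor do we know whether $\tau$, which allows arbitrary policy switching, can be replaced by a polynomial in the hitting times of stationary policies.

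## A Proof for Policy Evaluation

We use the Schur–Cohn test [Henrici, 1974, Section 6.8]. Let $f$ be monic of degree $n$ with constant term $c_0$, and let $f^*(\mu)=\mu^n\overline{f(1/\bar\mu)}$. All roots of $f$ lie in the open unit disc if and only if $|c_0|<1$ and all roots of $(f-c_0f^*)/\mu$ do. For $\mu^2+c_1\mu+c_0$ the test reads

$$|c_0|<1,\qquad|c_1-c_0\bar c_1|<1-|c_0|^2.\tag{8}$$

By continuity, allowing equality in the second condition puts the roots in the closed disc.

*Proof of Proposition 1.* Let $\ell=1-\lambda$ and $s=h\ell$. By (2) and (5), $\chi_\lambda(\mu)=\mu\rho^2\psi(\mu/\rho)$, where

$$\psi(\xi)=\xi^2+(s-2)\xi+(1-qs).$$

For $\lambda=1$, $\psi$ has a double root at $1$. It remains to show that its roots always lie in the closed unit disc.

If $\lambda$ is real, then $0\le s\le4/(1+q)^2$. Hence $\psi(1)=s(1-q)\ge0$, $\psi(-1)=4-s(1+q)\ge0$, and $0\le\psi(0)\le1$. For a real monic quadratic these conditions suffice.

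If $\lambda$ is not real, then $q>0$. Write $s=a+ib$ and $m=|s|^2$. Since $|\lambda|\le1$, we have $|\ell|^2\le2\operatorname{Re}\ell$, so $m\le4a/(1+q)^2$. With $c_1=s-2$ and $c_0=1-qs$,

$$1-|c_0|^2=q(2a-qm)>0,\qquad c_1-c_0\bar c_1=q(m-2a)+2i(1-q)b.$$

Therefore

$$
\begin{aligned}
\frac{(1-|c_0|^2)^2-|c_1-c_0\bar c_1|^2}{1-q}&=q^2m\big(4a-(1+q)m\big)-4(1-q)b^2\\
&\ge4\Big(\frac{q^3}{1+q}\,ma-(1-q)b^2\Big).
\end{aligned}
$$

This is nonnegative because $b^2/(ma)\le\nu/h=q^3/(1-q^2)$. Thus the spectral radius is $\rho$.

Finally, $h(1-q)/2=(1-q)/(1+q)^2$. For $q\le1/2$ this is at least $2/9$. For $q\ge1/2$ it equals $2q^3/(\nu(1+q)^5)\ge8/(243\nu)$. In both cases it is at least $1/(36(1+\nu))$, and (6) completes the proof. □

## B Proofs for Control

### B.1 The Escape Time

**Lemma 6.** *The bounds (7) hold.*

*Proof.* The term $n=0$ gives $\tau\ge1$. For the upper bound, take leaky matrices $D_{S_n}K^{\pi_n}$, and set

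$$y_0=\mathbf 1,\qquad y_n=D_{S_n}K^{\pi_n}y_{n-1},\qquad U_n=\{x:y_n(x)\le1-(p/2)^{n-1}\}\quad(n\geq1).$$

We have $0\le y_n\le1$, and $U_n$ contains the nonempty set $\mathcal X\setminus S_n$.

If $K^{\pi_{n+1}}(x,x')>0$ for some $x'\in U_n$, then this entry is at least $p/2$, so $x\in U_{n+1}$. In particular $U_n\subseteq U_{n+1}$. If $U_n=U_{n+1}\ne\mathcal X$, their complement would be a subset of $S_{n+1}$ closed under $\pi_{n+1}$, which is impossible. Hence $U_d=\mathcal X$.

Every product of $d$ leaky matrices thus has norm at most $1-(p/2)^{d-1}$. Summing the geometric series proves the claim. □

**Lemma 7.** *Let $G_1,G_2,\dots$ be leaky. Let $w_0\ge w_1\ge\dots\ge0$ be vectors with $G_{n+1}w_{n+1}\le w_n$. Then*

$$\sum_{n\ge0}G_1\cdots G_nw_n\le d\,\tau\,w_0.$$

*Proof.* Start a Markov chain at $X_0=x$, use $G_n$ for its $n$-th step, and kill it with the missing probability. Give $w_n(X_n)$ the value zero after killing. This is a nonnegative supermartingale, and the sum to be bounded has $x$-th entry $\mathbb E\sum_nw_n(X_n)$.

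Let $N_y$ be the time of the first visit to a state $y$. Each visit to $y$ contributes at most $w_{N_y}(y)$. Given the history up to $N_y$, the expected number of these visits is at most $\tau$. By optional stopping, their expected contribution is at most

$$\tau\,\mathbb E[w_{N_y}(y);\,N_y<\infty]\le\tau w_0(x).$$

Now sum over $y$. □

### B.2 The Rescaled Error Dynamics

Let $h=1/2$, $q=1-\delta$, and $\gamma\ge1/2$, so that $g=\rho/(2\gamma)\le1$. Put $L^\pi=\mathbf I-K^\pi$ and $\Delta^\pi=V^*-T^\pi V^*\ge0$. An optimal policy $\pi^*$ has $\Delta^{\pi^*}=0$. Define

$$e_k=V_k-V^*,\qquad u_k=\rho^{-k}e_k,\qquad B_k(u)=\max_\pi\Big\{-\frac{\rho^{-k}}{2\gamma}\Delta^\pi-L^\pi u\Big\},\qquad b_k=B_k(u_k).$$

Let $\pi_k$ attain the maximum in $b_k$, and write $K_k$ and $L_k$ for its matrices. The map $B_k$ is entrywise convex and is nonincreasing in $k$. Moreover,

$$-L^{\pi^*}u\le B_k(u)\le\|u\|.\tag{9}$$

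Using $\pi_k$ as a candidate in $B_j(w)$ gives

$$b_k\le B_j(w)-L_k(u_k-w)\qquad\text{for all }w\text{ and all }j\le k.\tag{10}$$

We have $\mathrm{BR}(V_k)=-\varepsilon e_k+2\gamma\rho^kb_k$. Substituting this in (4) and using (5), we obtain

$$u_{k+2}-2u_{k+1}+u_k=b_{k+1}-qb_k.$$

With $s_k=u_{k+1}-u_k-b_k$, this becomes

$$u_{k+1}=u_k+b_k+s_k,\qquad s_{k+1}=s_k+\delta b_k.\tag{11}$$

Introduce the running averages

$$\bar u_0=u_0-s_0/\delta,\quad\bar u_{k+1}=q\bar u_k+\delta u_k,\qquad\bar b_0=B_0(\bar u_0),\quad\bar b_{k+1}=q\bar b_k+\delta b_k.$$

Induction gives

$$s_k=\delta(u_k-\bar u_k),\qquad B_k(\bar u_k)\le\bar b_k.\tag{12}$$

The first relation follows from (11). The second uses $B_{k+1}\le B_k$ and convexity.

It remains to bound the initial values. Evaluating (5) at $\mu=1$ and at $\mu=q\rho$ gives

$$\varepsilon g=\frac{(1-\rho)^2}{1-q\rho},\qquad\beta\kappa_I=g(\beta-q\rho)=\frac{g\rho^2\delta^2}{1-q\rho}.$$

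From $V_1=V_0+g\,\mathrm{BR}(V_0)+\beta\kappa_Iz_0$ we then get

$$\bar u_0=\frac{\rho\delta}{1-q\rho}(e_0-gz_0).$$

Since $1-q\rho\ge\delta$,

$$\|u_0\|\le R,\qquad\|\bar u_0\|\le R,\qquad\|s_0\|\le2\delta R.\tag{13}$$

### B.3 Proof of Proposition 2

We may assume $R>0$. Set

$$\Lambda=2\log(8/\varepsilon),\qquad\theta=\frac1\Lambda,\qquad\eta=\frac{1-\rho}2,\qquad M_k=\frac{2R}\eta(1+\eta)^k.$$

Then $\Lambda\ge4$ and $\delta\le1/(100d\tau\Lambda)\le1/400$. In particular $\gamma\ge1/2$. By (3), $(1-\rho)^2\le\delta(1-\rho+\delta)$. Together with (6), this gives

$$\frac\varepsilon4\le\frac{\sqrt{\varepsilon\delta}}4\le\eta\le\delta.$$

We compare $u_k$ with the slowly growing barrier $M_k$. Define

$$\zeta_k=\eta M_k-s_k,\qquad v_k=b_k-\zeta_k=u_{k+1}-u_k-\eta M_k.$$

Thus $\zeta_k$ is the margin by which the integrator lags behind the speed of the barrier, and $v_k$ is the speed of $u_k$ relative to the barrier. We prove by induction that

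$$v_k\le\theta\zeta_k\qquad\text{for all }k.\tag{14}$$

By (9) and (13), $\zeta_0\ge R\ge b_0$. Hence $v_0\le0$, and (14) holds for $k=0$. Fix $k\ge1$ and assume (14) at all earlier times.

**Step 1: The margin stays positive and decreases slowly.** For $j<k$, (11) and (14) give

$$\zeta_{j+1}=\zeta_j-\delta b_j+\eta^2M_j\ge(q-\delta\theta)\zeta_j+\eta^2M_j.$$

Since $\zeta_0\ge R=\eta M_0/2$, it follows that

$$\zeta_j\ge\tfrac12\eta^2M_j\quad(0\le j\le k),\qquad\zeta_{j-1}\le\frac{\zeta_j}{q-\delta\theta}\le(1+3\delta)\zeta_j\quad(1\le j\le k).\tag{15}$$

In particular, $b_j\le2\zeta_j$ for $j<k$.

**Step 2: $\|u_j\|\le2M_j$ for $j<k$.** We have $b_j\le-L_ju_j$ and $s_j\le\eta M_j$, so $u_{j+1}\le K_ju_j+\eta M_j$. By induction $u_j\le M_j$, and hence $\bar u_j\le M_j$.

For the lower bound, fix $j<k$ and let $\varpi$ be any stationary distribution of $\mathcal P^{\pi^*}$. By (9), $\varpi b_i\ge0$ for all $i$. By (11) and (13), $\varpi s_i\ge-R$, and so

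$$\varpi u_j\ge-(1+j)R\ge-M_j.$$

Every closed set supports a stationary distribution. Therefore $S=\{u_j<-M_j\}$ contains no set closed under $\pi^*$, and $G=D_SK^{\pi^*}$ is leaky.

Let $f=M_j-u_j\ge0$. By (12), $\zeta_j=\eta M_j+\delta(\bar u_j-u_j)\le\delta(M_j+f)$. Hence

$$f-K^{\pi^*}f=-L^{\pi^*}u_j\le b_j\le2\delta(M_j+\|f\|).$$

The vector $\phi=(f-2M_j)^+$ thus satisfies $\phi\le G\phi+2\delta(M_j+\|f\|)$. Iterating this inequality gives

$$\|f\|\le2M_j+2\delta\tau(M_j+\|f\|).$$

As $\delta\tau\le1/8$, we get $\|f\|\le3M_j$, so $u_j\ge-2M_j$.

**Step 3: $\bar b_j\le8\Lambda\zeta_j$ for $j\le k$.** Let $J=\lceil\Lambda/\delta\rceil$ and $n=\min\{j,J\}$. For $0\le i\le n$, (15) gives

$$q^i\zeta_{j-i}\le\exp\Big(\frac{J\delta\theta}{q-\delta\theta}\Big)\zeta_j\le\exp\Big(\frac{1+\delta}{1-2\delta}\Big)\zeta_j\le3\zeta_j.$$

Now expand

$$\bar b_j=q^n\bar b_{j-n}+\delta\sum_{i=1}^nq^{i-1}b_{j-i}.$$

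The second term is at most $6\delta J\zeta_j/q\le7\Lambda\zeta_j$. For the first term there are two cases.

- If $n=j$, then $\bar b_0\le R\le\zeta_0$, so it is at most $3\zeta_j$.
- If $n=J$, Step 2 and (9) give $\bar b_{j-n}\le2M_j$, so it is at most $2e^{-\Lambda}M_j=\varepsilon^2M_j/32\le\eta^2M_j/2\le\zeta_j$.

This proves the claim.

**Step 4: The states that outrun the barrier define leaky matrices.** For $1\le j\le k$, let $S_j=\{v_j>0\}$ and $G_j=D_{S_j}K_j$. On $S_j$ we have $b_j>\zeta_j>0$. On the other hand, every stationary distribution $\varpi$ of $\mathcal P^{\pi_j}$ satisfies $\varpi b_j\le-\varpi L_ju_j=0$. Hence $G_j$ is leaky.

Comparing with the previous iterate in (10) gives $b_j\le b_{j-1}-L_jv_{j-1}$, because $L_j$ annihilates constants. Equivalently,

$$v_j\le K_jv_{j-1}+\zeta_{j-1}-\zeta_j.$$

By (15),

$$v_j^+\le G_jv_{j-1}^++3\delta\zeta_j.\tag{16}$$

Comparing instead with the average $\bar u_j$ in (10), and using (12), gives $b_j\le\bar b_j+L_j\zeta_j/\delta$. Equivalently,

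$$K_j\zeta_j\le\zeta_j+\delta(\bar b_j-b_j).$$

On $S_j$, Step 3 bounds the right side by $(1+8\delta\Lambda)\zeta_j$. By (15),

$$G_j\zeta_{j-1}\le(1+3\delta)(1+8\delta\Lambda)\zeta_j\le e^{9\delta\Lambda}\zeta_j.\tag{17}$$

**Step 5: Closing the induction.** For $0\le n\le k$, define

$$Y_n=G_kG_{k-1}\cdots G_{k-n+1}\zeta_{k-n},\qquad w_n=e^{-9\delta\Lambda n}\zeta_{k-n}.$$

Set both to zero for $n>k$. By (15) and (17), Lemma 7 applies to the vectors $w_n$ and the sequence $G_k,\dots,G_1,0,0,\dots$

Let $N=\lceil4d\tau\rceil\le5d\tau$. Since $9\delta\Lambda N\le0.45<\log2$, the lemma gives

$$\sum_{n=0}^NY_n\le2d\tau\zeta_k.$$

Unroll (16) for $n$ steps and use the induction hypothesis at time $k-n$. If $n>k$, stop at time zero and use $v_0^+=0$. In either case,

$$v_k^+\le\theta Y_n+3\delta\sum_{i<n}Y_i\qquad(1\le n\le N).$$

Averaging over $n$ yields

$$v_k^+\le2d\tau\Big(\frac\theta N+3\delta\Big)\zeta_k\le\Big(\frac12+\frac6{100}\Big)\theta\zeta_k.$$

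This proves (14) at time $k$.

Step 2 now holds at all times. Since $\rho=1-2\eta$,

$$\|e_k\|\le2M_k\rho^k=\frac{4R}\eta\big((1+\eta)(1-2\eta)\big)^k\le\frac{4R}\eta(1-\eta)^k.$$

The bound $\eta\ge\sqrt{\varepsilon\delta}/4$ finishes the proof. □

### B.4 Proof of Proposition 4

Here $\delta=1/(8t)$. Since $-L^{\pi^*}u_k\le b_k\le-L_ku_k$, we can write $u_k+b_k=\tilde K_ku_k$, where each row of $\tilde K_k$ is a mixture of the corresponding rows of $K^{\pi^*}$ and $K_k$. Such a matrix is a convex combination of the matrices $K^\pi$. A product of $n$ of them therefore contracts $\operatorname{sp}$ by $2^{-\lfloor n/t\rfloor}$, and these factors sum to $1/(4\delta)$.

Let $W=\sum_{k\le N}\operatorname{sp}(u_k)$. By (12) and (13),

$$\sum_{k\le N}\operatorname{sp}(s_k)\le2\delta W+2R.$$

Unrolling $u_{k+1}=\tilde K_ku_k+s_k$ gives $W\le(4R+2\delta W)/(4\delta)$. Thus $W\le2R/\delta$ for every $N$.

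Because $\|b_k\|\le\operatorname{sp}(u_k)/2$, (11) gives $\|s_k\|\le2\delta R+R\le2R$. Hence $\|u_k\|\le(1+2k)R$, and (6) gives the rate. □

## C Proof of Proposition 5

**Part (a).** We may assume that the rate is $1-\sigma$ with $\sigma>0$. The PD polynomial is

$$f_\lambda(\mu)=\mu^2-\big(1+\kappa_d-\kappa_p(1-\gamma\lambda)\big)\mu+\kappa_d.$$

Stability gives $f_1(1)=\kappa_p\varepsilon>0$. Taking imaginary parts in (8), at an eigenvalue attaining $\iota$, gives $\kappa_p\gamma\iota\le1-\kappa_d$. If $\mu_1,\mu_2$ are the roots of $f_1$, then

$$\frac2\sigma\ge\sum_i\frac1{1-\mu_i}=\frac{f_1'(1)}{f_1(1)}=\frac{1-\kappa_d+\kappa_p\varepsilon}{\kappa_p\varepsilon}\ge\frac{\gamma\iota}\varepsilon.$$

**Part (b).** Fix $\omega>0$. Suppose that along a sequence $\gamma\to1$, with $\gamma\geq1/2$, there are gains with rate $1-\sigma$ and $\sigma\ge\sqrt{\omega\varepsilon}$. We bound $\omega$. Put

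$$g'=\beta\kappa_p,\qquad g_0=g-g',\qquad m=\beta\kappa_d,\qquad\Gamma=20/\iota^2.$$

Define $E$ and $F$ by $\chi_1(1+t)=t^3+Et^2+Ft+\varepsilon g_0$. Stability gives $g_0>0$ and $|m|<1$.

We first bound the gains in terms of $E$. Write $\chi_\lambda(\mu)=\mu^3+c_2\mu^2+c_1\mu-m$. By the Schur–Cohn test, the roots of

$$(1-m^2)\mu^2+(c_2+m\bar c_1)\mu+(c_1+m\bar c_2)$$

lie in the unit disc. Its last two coefficients therefore have modulus at most $2(1-m^2)$.

Choose $\lambda$ attaining $\iota$, so that $1-\operatorname{Re}\lambda\ge\iota^2/2$. Taking the imaginary part of the middle coefficient at $\lambda$, and the difference of its real parts at $\lambda$ and at $1$, gives

$$|g+mg'|\le\frac{4(1-m^2)}\iota,\qquad|g-mg'|\le\frac{16(1-m^2)}{\iota^2}.$$

The last coefficient gives the same bounds with $g$ and $g'$ exchanged.

The roots $\mu_i$ of $\chi_1$ satisfy $\prod\mu_i=m$ and $\sum(1-\mu_i)=E$. The inequality $1-xy\le(1-x)+(1-y)$ holds for real $x,y\le1$ and for conjugate pairs. Applying it twice gives $1-m\le E$, so $1-m^2\le2E$. Hence

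$$|g|\le\Gamma E,\qquad|g'|\le\Gamma E.\tag{18}$$

Next, for any eigenvalue $\lambda=1-\ell$, let $\Sigma_1$ and $\Sigma_2$ be the first two elementary symmetric functions of the numbers $1/(1-\mu_i)$, where the $\mu_i$ are now the roots of $\chi_\lambda$. Expanding (2) at $\mu=1$ gives

$$\Sigma_1=\frac{F+\gamma\ell(g_0+g)}{(\varepsilon+\gamma\ell)g_0},\qquad\Sigma_2=\frac{E+\gamma\ell g}{(\varepsilon+\gamma\ell)g_0}.$$

At $\lambda=1$, the bound $|1-\mu_i|\ge\sigma$ gives $|F|/g_0\le3\varepsilon/\sigma\to0$ and $E/g_0\le3/\omega$. By (18), we may pass to a subsequence on which $E/g_0\to\hat E$ and $g/g_0\to\hat g$, where

$$\hat E\le3/\omega,\qquad|\hat g|\le\Gamma\hat E,\qquad1\le2\Gamma\hat E.$$

Now take $\lambda$ attaining $\nu$. Then $\Sigma_1\to1+\hat g$ and $\Sigma_2\to\hat E/\ell+\hat g$. Write $1/(1-\mu_j)=x_j+iy_j$, where $x_j>0$ by stability. Direct expansion gives

$$\sum_jx_jy_j=\operatorname{Re}\Sigma_1\operatorname{Im}\Sigma_1-\operatorname{Im}\Sigma_2,$$

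$$\sum_jx_j^2\le(\operatorname{Re}\Sigma_1)^2,\qquad\sum_jy_j^2\le(\operatorname{Im}\Sigma_1)^2+2\operatorname{Re}\Sigma_2.$$

Apply the Cauchy–Schwarz inequality and pass to the limit. Using $\operatorname{Re}\ell^{-1}\ge1/2$, we obtain

$$\hat E^2(\operatorname{Im}\ell^{-1})^2\le2(1+\hat g)^2\big(\hat E\operatorname{Re}\ell^{-1}+\hat g\big)\le54\,\Gamma^3\hat E^3\operatorname{Re}\ell^{-1}.$$

Since $\nu=(\operatorname{Im}\ell^{-1})^2/\operatorname{Re}\ell^{-1}$, this gives $\nu\le162\,\Gamma^3/\omega$. Therefore $\sqrt\omega\le1200/(\iota^3\sqrt\nu)$.

**Part (c).** Take the states $(a,j)$ with $a\in\mathbb Z_3$ and $0\le j<n$. From $(a,j)$, move to $(a,0)$ with probability $1-p$ and to $(a,j+1)$ with probability $p$, where $(a,n)$ means $(a+1,0)$. Add a disjoint deterministic 3-cycle, so that $\iota\ge\sqrt3/2$.

Let $\xi=e^{2\pi i/3}$. The function $\xi^a\phi_j$, extended by zero on the 3-cycle, is an eigenvector with eigenvalue $1-\ell$ if

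$$\phi_0=1,\qquad\phi_n=\xi,\qquad(1-\ell)\phi_j=p\phi_{j+1}+1-p.$$

For small $\ell$, solving this recursion reduces the condition to

$$\ell=\frac{(1-p)(1-\xi)\,t}{1-\xi t},\qquad t=\Big(\frac p{1-\ell}\Big)^n.$$

On the disc $|\ell|\le2p^n$, the right side of the first equation is $(1-p)(1-\xi)p^n(1+o(1))$ as $n\to\infty$, uniformly in $\ell$ and in $p\le1/2$. Since $|1-\xi|=\sqrt3<2$, Brouwer's theorem gives a solution in this disc for large $n$.

The argument of this solution tends to $-\pi/6$, and its real part is at most $(3/2+o(1))p^n$. Hence $\nu\ge p^{-n}/7$ for large $n$, and part (b) gives the claim.

**Part (d).** Suppose that all cycles have rate at most $r$, with $0<r<\gamma$. The roots of unity are dense in the unit circle, so $\chi_\lambda$ has no root in $\{|\mu|>r\}$ whenever $|\lambda|=1$.

Write $\chi_\lambda=\chi_0-\lambda\gamma N$, where $N(\mu)=\mu(g\mu-\beta\kappa_p)$. Then $\gamma|N|\ne|\chi_0|$ on the connected set $\{|\mu|>r\}$. Comparing degrees shows that $\gamma|N|<|\chi_0|$ there.

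The function $\gamma N/\chi_0$ is thus analytic on this set, bounded by one, and zero at infinity. By Schwarz's lemma, its modulus at $\mu=1$ is at most $r$. But $\chi_0(1)=N(1)$, so its value there is $\gamma$, a contradiction. □

## References

M. Akian, S. Gaubert, Z. Qu, and O. Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. *SIAM J. Matrix Anal. Appl.*, 2022.

M. Bedaywi, A. Rakhsha, and A.-m. Farahmand. PID accelerated temporal difference algorithms. *Reinforcement Learning Conference*, 2024.

D. P. Bertsekas. Generic rank-one corrections for value iteration in Markovian decision problems. *Operations Research Letters*, 1995.

E. J. Davison. Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem. *IEEE Trans. Automatic Control*, 1976.

N. De La Vega and A.-m. Farahmand. Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow. arXiv:2612.12052, 2026.

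A.-m. Farahmand and M. Ghavamzadeh. PID accelerated value iteration algorithm. *ICML*, 2021.

V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.

P. Henrici. *Applied and Computational Complex Analysis*, Volume 1. Wiley, 1974.

B. Hu and L. Lessard. Control interpretations for first-order optimization methods. *American Control Conference*, 2017.

D. Lee. Spectral analysis of heavy-ball Q-value iteration. arXiv:2607.22627, 2026.

J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.

J. Lee, A. Rakhsha, E. K. Ryu, and A.-m. Farahmand. Deflated dynamics value iteration. *Transactions on Machine Learning Research*, 2025.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization*, 2016.

T. A. Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. *Numerische Mathematik*, 1977.

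W. Niethammer and R. S. Varga. The analysis of k-step iterative methods for linear systems from summability theory. *Numerische Mathematik*, 1983.

P. J. Schweitzer. Iterative solution of the functional equations of undiscounted Markov renewal programming. *J. Math. Anal. Appl.*, 1971.

J. van der Wal. *Stochastic Dynamic Programming*. Mathematical Centre Tracts, 1981.

M. Zurek and Y. Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.
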